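# A Short Convergence Proof for Learning the Parameters of Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Zhao, Poupart and Gordon for sum-product networks (SPNs). The theorem says that every limit point of the concave-convex procedure (CCCP) is stationary, and that the log-likelihood converges to a stationary value. Our proof consists of one inequality for polynomials with nonnegative coefficients and one application of the chain rule. It uses no general convergence theory, smoothness constant or continuity of the update map. It applies to any number of training instances, needs neither completeness nor decomposability, and covers vanishing weights, where the original proof has a gap. We also derive the representation of an SPN as a mixture of trees by a single classical induction.

## 1 Introduction

Sum-product networks [14] represent probability distributions by circuits of weighted sums and products. Zhao, Poupart and Gordon [17] expanded a complete and decomposable SPN into a mixture of trees and used the expansion to write the log-likelihood as a difference of convex functions. Applying CCCP gave them a multiplicative update, which coincides with Expectation Maximization (EM) [5, 12]. Their analysis culminates in the theorem that all limit points of this update are stationary. They prove it by checking the hypotheses of Zangwill's global convergence theorem [15]. Much of that work concerns continuity of the update map, which can fail when weights vanish (Section 4.2).

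Shorter general analyses are available. The simplest we know, found in Khamaru and Wainwright [7, Prop. 1] and Lange et al. [9, Prop. 2.8], compares each iteration with a gradient step. To apply it to SPNs, one must show that the closed-form update maximizes the CCCP surrogate and bound the curvature of the log-partition function. One must also extend it to iterates whose log-weights are $-\infty$. Kunstner et al. [8] measure the progress of EM in KL divergence, and Liu et al. [10] carry this view over to circuits. The convergence result of [8] assumes a minimal exponential family whose surrogates have compact level sets, and SPNs need not satisfy this. Chrétien and Hero [2] study boundary limit points of EM through proximal point theory.

In this paper we work directly with the update formula. We first bound the gain of one step from below by a sum of squares. This sum stays continuous where the update does not, so it vanishes at every limit point. We then differentiate the identity which says that local normalization preserves the likelihood. This shows in one line that a zero of the sum of squares is stationary.

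The ingredients are classical. The update is the growth transformation of Baum and Eagon [1]. Our inequality combines the Jensen step of EM [3] with the textbook comparison between KL divergence and Hellinger distance. Local normalization is due to [13, 16], and [10] notes that it preserves gradients. Our contribution is the way these facts are combined, which makes the rest of the earlier arguments unnecessary.

## 2 Background

### 2.1 Sum-Product Networks

An SPN $\mathcal S$ over Boolean variables $X_1,\dots,X_N$ is a finite rooted directed acyclic graph. Each leaf is the indicator of one value of one variable, and every other node is a sum or a product. The edge from a sum node $v_i$ to its child $v_j$ carries a weight $w_{ij}\ge0$. On input $\mathbf x$, sum nodes and product nodes compute, respectively,

$$
f_{v_i}(\mathbf x|\mathbf w)=\sum_j w_{ij}f_{v_j}(\mathbf x|\mathbf w),\qquad
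f_v(\mathbf x|\mathbf w)=\prod_{c\in Ch(v)}f_c(\mathbf x|\mathbf w).
$$

We write $f_{\mathcal S}$ for the value at the root, and $f_v(\mathbf 1|\mathbf w)$ for the value of $v$ when all leaves are set to 1. Being built from sums and products, each $f_v$ is a polynomial in $\mathbf w$ with nonnegative coefficients. The locally normalized weights form the compact set

$$
\Delta=\Big\{\mathbf w\ge0:\ \sum_jw_{ij}=1\text{ for every sum node }v_i\Big\}.
$$

The *scope* of a node consists of the variables whose indicators are reachable from it. *Completeness* asks that the children of each sum node have equal scopes. *Decomposability* asks that the children of each product node have pairwise disjoint scopes.

### 2.2 The CCCP Update

Given training instances $\mathbf x_1,\dots,\mathbf x_M$, put

$$
P(\mathbf w)=\prod_{m=1}^Mf_{\mathcal S}(\mathbf x_m|\mathbf w),\qquad
F(\mathbf w)=\log P(\mathbf w)-M\log f_{\mathcal S}(\mathbf 1|\mathbf w).
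$$

The learning problem is to maximize $f(\mathbf y)=F(\exp\mathbf y)$. For $M=1$ this is the difference-of-convex program in [17, Eq. 2].

We assume that $P$ is not the zero polynomial, since otherwise the objective is undefined. The set $\Omega=\{\mathbf w\ge0:P(\mathbf w)>0\}$ then contains every positive vector. Since $f_{\mathcal S}(\mathbf 1|\mathbf w)\ge f_{\mathcal S}(\mathbf x_m|\mathbf w)$, we have $F\le0$ on $\Omega$, and $F$ is smooth near each point of $\Omega$. For $\mathbf w\in\Omega$ define

$$
n_{ij}(\mathbf w)=w_{ij}\frac{\partial\log P}{\partial w_{ij}}
=\sum_{m=1}^M w_{ij}\,\frac{f_{v_j}(\mathbf x_m|\mathbf w)}{f_{\mathcal S}(\mathbf x_m|\mathbf w)}\,
\frac{\partial f_{\mathcal S}(\mathbf x_m|\mathbf w)}{\partial f_{v_i}(\mathbf x_m|\mathbf w)},
\qquad n_i=\sum_jn_{ij}.
$$

The second expression for $n_{ij}$ comes from the chain rule. These functions are nonnegative and continuous on $\Omega$.

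**Definition 1 (Update).** A vector $\mathbf u\in\Delta$ is an *update* of $\mathbf w\in\Omega$ if $n_i(\mathbf w)\,u_{ij}=n_{ij}(\mathbf w)$ for all $i,j$.

This is the rule $u_{ij}\propto n_{ij}(\mathbf w)$ of [17, Eq. 7], summed over the data. At a node with $n_i=0$ that rule prescribes nothing, and we allow any normalized weights.

**Definition 2 (Stationary point).** A point $\mathbf w\in\Omega$ is *stationary* if $w_{ij}\,\partial F/\partial w_{ij}=0$ for all $i,j$.

For positive $\mathbf w=\exp\mathbf y$ this says exactly that $\nabla f(\mathbf y)=0$. Elsewhere it says that the continuous extension of $\nabla f$ vanishes. Limit points with zero weights are allowed in [17] as well, and Section 4.1 shows that they cannot be excluded.

## 3 A Direct Approach to Convergence

This section states the results in the order of [17]. Complete proofs are in the appendices and rely on no cited result. The main result, Theorem 4, depends only on Lemmas 2 and 3.

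### 3.1 Induced Trees

**Definition 3 (Induced SPN).** Keep one outgoing edge of every sum node and all outgoing edges of every product node. The subgraph that remains reachable from a node $v$ is an *induced SPN at $v$*. An induced SPN of $\mathcal S$ is an induced SPN at the root.

**Theorem 1.** Let $\mathcal S$ be complete and decomposable. Each induced SPN $\mathcal T$ of $\mathcal S$ is a complete and decomposable tree with exactly one leaf per variable. It computes the product $m(\mathcal T)$ of its weights and its leaves. Moreover, $f_{\mathcal S}=\sum_{\mathcal T}m(\mathcal T)$, and the number of induced SPNs is $f_{\mathcal S}(\mathbf 1|\mathbf 1)$.

**Remark.** This statement collects Theorems 1–4 of [17]; see also [4]. One induction replaces the three separate arguments given in [17]. It is the usual parse-tree induction for arithmetic circuits [6, 11], and we claim no novelty for it. Nothing below uses Theorem 1.

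### 3.2 Convergence to Stationary Points

From now on $\mathcal S$ need not be complete or decomposable. The first lemma expresses the objective through the values of $P$ on $\Delta$.

**Lemma 2 (Normalization).** Suppose that $\mathbf w\in\Omega$ gives every sum node at least one positive outgoing weight. Then all the numbers $Z_v=f_v(\mathbf 1|\mathbf w)$ are positive, the weights $\bar w_{ij}=w_{ij}Z_{v_j}/Z_{v_i}$ form a point of $\Delta$, and

$$
F(\mathbf w)=\log P(\bar{\mathbf w}). \tag{1}
$$

If $\mathbf w\in\Delta$, then $\bar{\mathbf w}=\mathbf w$.

The second lemma uses only the fact that $P$ has nonnegative coefficients.

**Lemma 3 (Gain).** If $\mathbf u$ is an update of $\mathbf w\in\Omega$, then $\mathbf u\in\Omega$. If also $\mathbf w\in\Delta$, then

$$
\log P(\mathbf u)-\log P(\mathbf w)\ \ge\ H(\mathbf w):=\sum_{i,j}\Big(\sqrt{n_{ij}(\mathbf w)}-\sqrt{n_i(\mathbf w)\,w_{ij}}\Big)^2. \tag{2}
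$$

Computing the update requires division by $n_i$, which may tend to zero. The function $H$ involves no such division and is continuous on all of $\Omega$. Thus (2) forces $H=0$ at limit points, and differentiating (1) at such a point gives stationarity.

**Theorem 4 (Convergence).** Let $\mathbf w^{(0)}$ be any positive vector, and let $\mathbf w^{(k+1)}$ be an update of $\mathbf w^{(k)}$ for each $k\ge0$. Then the sequence has a limit point. Every limit point $\mathbf w^*$ is stationary and satisfies $\lim_{k\to\infty}F(\mathbf w^{(k)})=F(\mathbf w^*)$.

**Remark.** The proof is unchanged if the leaves take arbitrary nonnegative values on the data, such as the values of fixed densities.

### 3.3 A Single Training Instance

The formulas of [17] are written for one input, while the algorithm is run on data sets. Theorem 4 covers both cases. For one input and indicator leaves, the theorem also has a more direct explanation: the first step already reaches a global maximum.

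**Proposition 5.** If $M=1$, then every update $\mathbf u$ of every $\mathbf w\in\Omega$ satisfies $P(\mathbf u)=1$, and hence $F(\mathbf u)=0$.

Table 1 compares the proof of Theorem 4, for general $M$, with the two closest arguments.

*Table 1: What each proof needs in addition to Jensen's inequality and local normalization.*

| | Zhao et al. [17] | Gradient-step comparison [7, 9] | This paper |
|---|---|---|---|
| Update maximizes the surrogate | needed | needed | not needed |
| Analytic input | continuity of the update map | Lipschitz gradient of the surrogate | $\log t\le t-1$ |
| General result invoked | Zangwill's theorem | descent lemma | none |
| Vanishing weights | gap (Section 4.2) | needs an extension | covered |

## 4 Examples

Both examples have one variable $X$ and the single training instance $X=1$. Thus $\mathbb I_x=1$ and $\mathbb I_{\bar x}=0$.

### 4.1 Zero Weights Must Be Allowed

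Let $\mathcal S$ be one sum node with children $\mathbb I_x$ and $\mathbb I_{\bar x}$. Then $f(\mathbf y)=y_1-\log(e^{y_1}+e^{y_2})$, so $\partial f/\partial y_1>0$ throughout $\mathbb R^2$. The first update is $\mathbf w=(1,0)$. The convergence theorem would therefore be false if stationary points were required to have finite log-weights.

### 4.2 The Update Map Can Be Discontinuous

Let the root be a sum node with children $\mathbb I_x$ and $A$, and weights $(\tfrac12,\tfrac12)$. Let $A$ be a sum node with three leaves $\mathbb I_x,\mathbb I_x,\mathbb I_{\bar x}$ and weights $(s,t,1-s-t)$. This network is complete and decomposable.

For $s+t>0$ the updated weights of $A$ are $(s,t,0)/(s+t)$, which have no limit as $(s,t)\to(0,0)$. The point $s=t=0$ lies in $\Omega$, because $P=\tfrac12$ there. It is not stationary, because the derivative of $F$ with respect to the first log-weight of the root is $1-\tfrac12$.

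So the update map has no continuous extension to the set of nonstationary points. The proof in [17] obtains continuity by asserting that nonstationary points have only positive weights, and this example contradicts that assertion. Theorem 4 shows that the conclusion of [17] is nevertheless correct.

## 5 Conclusion

The convergence theorem for CCCP on SPNs follows from two properties: the unnormalized likelihood is a polynomial with nonnegative coefficients, and local normalization leaves the objective unchanged. The first makes every limit point a fixed point of the update, and the second makes every fixed point stationary. As in [17], we do not assert that the weights themselves converge or that the limit points are local maxima.

## References

[1] L. E. Baum and J. A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. Amer. Math. Soc.*, 73, 1967.

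[2] S. Chrétien and A. O. Hero. On EM algorithms and their proximal generalizations. *ESAIM: Probability and Statistics*, 12, 2008. arXiv:1201.5912.

[3] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Royal Statistical Society B*, 39, 1977.

[4] A. Dennis and D. Ventura. Greedy structure search for sum-product networks. In *IJCAI*, 2015.

[5] M. Desana and C. Schnörr. Learning arbitrary sum-product network leaves with expectation-maximization. arXiv:1604.07243, 2016.

[6] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29, 1982.

[7] K. Khamaru and M. J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. arXiv:1804.09629, 2018.

[8] F. Kunstner, R. Kumar, and M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In *AISTATS*, 2021. arXiv:2011.01170.

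[9] K. Lange, J.-H. Won, A. Landeros, and H. Zhou. Nonconvex optimization via MM algorithms: Convergence theory. arXiv:2106.02805, 2021.

[10] A. Liu, Z. Shao, and G. Van den Broeck. Rethinking probabilistic circuit parameter learning. arXiv:2505.19982, 2025.

[11] G. Malod and N. Portier. Characterizing Valiant's algebraic complexity classes. *J. Complexity*, 24, 2008.

[12] R. Peharz, R. Gens, F. Pernkopf, and P. Domingos. On the latent variable interpretation in sum-product networks. arXiv:1601.06180, 2016.

[13] R. Peharz, S. Tschiatschek, F. Pernkopf, and P. Domingos. On theoretical properties of sum-product networks. In *AISTATS*, 2015.

[14] H. Poon and P. Domingos. Sum-product networks: A new deep architecture. In *UAI*, 2011.

[15] W. I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

[16] H. Zhao, M. Melibari, and P. Poupart. On the relationship between sum-product networks and Bayesian networks. In *ICML*, 2015.

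[17] H. Zhao, P. Poupart, and G. Gordon. A unified approach for learning the parameters of sum-product networks. In *NIPS*, 2016. arXiv:1601.00318.

## Appendix A: Proof of the Tree Expansion

**Proof of Theorem 1.** Let $I(v)$ be the set of induced SPNs at $v$. We prove two claims by induction from the leaves, where both are immediate:

- Each $\mathcal T\in I(v)$ is a tree with exactly one leaf per variable in $\mathrm{scope}(v)$, and it computes $m(\mathcal T)$.
- $f_v=\sum_{\mathcal T\in I(v)}m(\mathcal T)$.

At a sum node $v_i$, the members of $I(v_i)$ correspond bijectively to the choices of a child $v_j$ and a member of $I(v_j)$. Adding the edge $(v_i,v_j)$ above a tree gives a tree and multiplies its value by $w_{ij}$. Completeness gives $\mathrm{scope}(v_j)=\mathrm{scope}(v_i)$, so the first claim holds. Summing over all choices gives the second.

At a product node $v$, no node is reachable from two different children, because its nonempty scope would lie in two disjoint sets. Hence the members of $I(v)$ correspond bijectively to tuples $(\mathcal T_c)\in\prod_{c\in Ch(v)}I(c)$, and the trees in each tuple are disjoint. Joining them at $v$ gives a tree with one leaf per variable in $\mathrm{scope}(v)$ and with value $\prod_cm(\mathcal T_c)$. Expanding $\prod_cf_c$ gives the second claim.

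The first claim, applied at each node of an induced tree, shows that the node has the same scope in the tree as in $\mathcal S$. So the tree is complete and decomposable. Setting all weights and leaves to 1 in the second claim gives the count. ∎

## Appendix B: Proof of Convergence

**Proof of Lemma 2.** Induction from the leaves gives $Z_v>0$, and gives $Z_v=1$ when $\mathbf w\in\Delta$. The recursion $Z_{v_i}=\sum_jw_{ij}Z_{v_j}$ says that $\bar{\mathbf w}\in\Delta$.

We also have $f_v(\mathbf x|\bar{\mathbf w})=f_v(\mathbf x|\mathbf w)/Z_v$ by induction. This holds at the leaves and is preserved by products. At a sum node,

$$
f_{v_i}(\mathbf x|\bar{\mathbf w})=\sum_j\frac{w_{ij}Z_{v_j}}{Z_{v_i}}\cdot\frac{f_{v_j}(\mathbf x|\mathbf w)}{Z_{v_j}}=\frac{f_{v_i}(\mathbf x|\mathbf w)}{Z_{v_i}}.
$$

Taking logarithms at the root and summing over the data gives (1). ∎

**Proof of Lemma 3.** Write $P(\mathbf w)=\sum_\alpha c_\alpha\mathbf w^\alpha$ with $c_\alpha\ge0$. Restrict $\alpha$ to the terms that are positive at $\mathbf w$, and put $q_\alpha=c_\alpha\mathbf w^\alpha/P(\mathbf w)$. Then $\sum_\alpha q_\alpha=1$ and $n_{ij}=\sum_\alpha q_\alpha\alpha_{ij}$.

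A weight that occurs in one of these terms has $n_{ij}>0$, and therefore $u_{ij}>0$. So these terms remain positive at $\mathbf u$, and $\mathbf u\in\Omega$. By concavity of the logarithm,

$$
\log\frac{P(\mathbf u)}{P(\mathbf w)}
\ \ge\ \log\sum_\alpha q_\alpha\frac{\mathbf u^\alpha}{\mathbf w^\alpha}
\ \ge\ \sum_\alpha q_\alpha\log\frac{\mathbf u^\alpha}{\mathbf w^\alpha}
\ =\sum_{i,j:\ n_{ij}>0}n_{ij}\log\frac{n_{ij}}{n_iw_{ij}}.
$$

For $a,b>0$, the inequality $\log t\le t-1$ at $t=\sqrt{b/a}$ gives

$$
a\log\frac ab\ \ge\ 2a-2\sqrt{ab}=(\sqrt a-\sqrt b)^2+(a-b).
$$

This also holds for $a=0$ and $b\ge0$ if the left side is read as 0. Sum it over all $i,j$ with $a=n_{ij}$ and $b=n_iw_{ij}$. When $\mathbf w\in\Delta$, the terms $a-b$ add up to zero at each sum node, which leaves (2). ∎

**Proof of Theorem 4.** By Lemma 3, the iterates with $k\ge1$ lie in the compact set

$$
K=\{\mathbf w\in\Delta:P(\mathbf w)\ge P(\mathbf w^{(1)})\}\subseteq\Omega,
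$$

so a limit point exists. On $K$ we have $F=\log P$ by Lemma 2, and both $F$ and $H$ are continuous. By (2), the bounded sequence $F(\mathbf w^{(k)})$, $k\ge1$, is nondecreasing. It therefore converges, and (2) then gives $H(\mathbf w^{(k)})\to0$.

Every limit point $\mathbf w^*$ thus satisfies $F(\mathbf w^*)=\lim_kF(\mathbf w^{(k)})$ and $H(\mathbf w^*)=0$. The latter says that $n_{ij}(\mathbf w^*)=n_i(\mathbf w^*)\,w^*_{ij}$, so

$$
\frac{\partial\log P}{\partial w_{ij}}(\mathbf w^*)=n_i(\mathbf w^*)\qquad\text{whenever }w^*_{ij}>0. \tag{3}
$$

Fix a weighted edge $d$, and let $\mathbf w(t)$ be $\mathbf w^*$ with the weight $w^*_d$ multiplied by $e^t$. This vector has the same zero coordinates as $\mathbf w^*$, so Lemma 2 applies to it. Its normalization $\bar{\mathbf w}(t)$ is a smooth curve in $\Delta$ with $\bar{\mathbf w}(0)=\mathbf w^*$, and $\bar w_{ij}(t)$ is identically zero whenever $w^*_{ij}=0$. By (1), the chain rule and (3),

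$$
w^*_d\,\frac{\partial F}{\partial w_d}(\mathbf w^*)
=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\log P(\bar{\mathbf w}(t))
=\sum_in_i(\mathbf w^*)\,\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\sum_j\bar w_{ij}(t)=0,
$$

because each inner sum is identically 1. Hence $\mathbf w^*$ is stationary. ∎

**Remark.** Summing (2) over the iterations and using $F\le0$ also gives the rate $\min_{1\le k\le T}H(\mathbf w^{(k)})\le-F(\mathbf w^{(1)})/T$.

## Appendix C: Proof for a Single Training Instance

**Proof of Proposition 5.** Put $g_v=(f_v/f_{\mathcal S})\,\partial f_{\mathcal S}/\partial f_v$, evaluated at $(\mathbf x_1,\mathbf w)$, and call $v$ *active* if $g_v>0$. At a sum node, $g_{v_i}=n_i$. All terms in the chain rule are nonnegative. Hence $g_c\ge g_v$ for each child $c$ of a product node $v$, and $g_{v_j}\ge n_{ij}$ for each child $v_j$ of a sum node $v_i$.

An active leaf is a nonzero indicator, so its value is 1. An active product node has only active children. At an active sum node, $\mathbf u$ puts all its weight on children with $n_{ij}>0$, and these are active. By induction, $f_v(\mathbf x_1|\mathbf u)=1$ at every active node. The root is active, so $P(\mathbf u)=1$. Since $\mathbf u\in\Delta$, we also have $f_{\mathcal S}(\mathbf 1|\mathbf u)=1$, and so $F(\mathbf u)=0$. ∎
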